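\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\twoline[2]{\genfrac{\{}{\}}{0pt}{}{\strut#1}{\strut#2}}
\newcommand\down{{\downarrow}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{\bf Gluing one-element extensions\\ of a three-element polymatroid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
L.~Csirmaz described by linear inequalities when two one-element extensions
of a polymatroid on three elements have an amalgam, and when they are
adhesive. The sufficiency of his inequalities was established by computer.
We prove both characterizations by hand, giving a formula for the eight
missing ranks. Five of them come from shortest paths in the cube, and each of
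the other three is a minimum of three numbers. When the two extensions are
integer valued, so is the resulting amalgam.
\end{abstract}

\noindent{\it Keywords:} polymatroid, amalgam, adhesivity, shortest path

\noindent{\it Classification:} 05B35, 94A15, 52B40

\section{Preliminaries}\label{sec:prelim}

All sets are finite, and juxtaposition stands for union, so that $Aij$ means
$A\cup\{i,j\}$. For a real set function $g$ and disjoint sets $I$, $J$, $K$
we write
\[
  g(I|K)=g(IK)-g(K),\qquad g(I,J|K)=g(I|K)-g(I|JK),
\]
and $g(I,J)=g(I,J|\emptyset)$. The expression $g(I,J|K)$ is symmetric in $I$
and $J$. This notation is also used when $g(\emptyset)\ne0$.

A \emph{polymatroid} on $N$ is a monotone submodular function $g$ on the
subsets of $N$ with $g(\emptyset)=0$. Monotonicity and submodularity together
are equivalent to the \emph{basic inequalities}
\[
   g(i,j|K)\ge0,\qquad g(i|N{-}i)\ge 0,
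\]
where $i\neq j$ and $K\subseteq N{-}ij$, see \cite{matus}. Indeed, the first
group says that $g(i|K)$ does not increase as $K$ grows, and the second that
its smallest value is non-negative.

\subsection{Amalgams and adhesivity}

Let $M$, $X$, $Y$ be disjoint, and let the polymatroids $f_X$ on $MX$ and
$f_Y$ on $MY$ agree on the subsets of $M$. An \emph{amalgam} of the pair is a
polymatroid $g$ on $MXY$ which has both of them as restrictions. Following
Mat\'u\v s \cite{matus}, the pair is \emph{adhesive} if it has an amalgam
with $g(X,Y|M)=0$.

Csirmaz \cite[Theorem 7]{csirmaz} reduced adhesivity to the existence of an
amalgam when $|Y|=1$. For $|M|=3$ and $|X|=|Y|=1$ he then characterized both
properties by explicit inequalities \cite[Theorem 10, Corollary 11]{csirmaz}.
The reduction takes a few lines; the hard part is to show that the
inequalities are sufficient. In \cite{csirmaz} this is done by projecting the
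cone of polymatroids on five elements. The program {\sc Porta} lists the 154
extremal non-negative dependencies among the rows of a $27\times8$ matrix,
and a second program sorts through the inequalities they produce. We know of
no other earlier proof.

Here the characterization appears as Theorem \ref{thm:main}, and is proved by
constructing the amalgam. Nothing is used beyond the basic inequalities. The
reduction is not needed for this, but is proved in Section \ref{sec:tight}
for completeness. The two-element extensions of \cite[Section 4]{csirmaz}
are not considered.

\subsection{Bounds on the missing ranks}\label{subsec:bounds}

For the moment $M$ can have any size. Let $f_x$ on $Mx$ and $f_y$ on $My$ be
polymatroids with the common restriction $f$ on $M$. For $A\subseteq M$ and
$i\in M{-}A$ put
\begin{gather*}
  p(A)=f_x(Ax),\qquad q(A)=f_y(Ay),\qquad u(A)=p(A)+q(A)-f(A),\\
  d_i(A)=\min\{p(i|A),\,q(i|A)\}.
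\end{gather*}
Since $f_x$ and $f_y$ are polymatroids, $d_i(A)$ is non-negative and does not
increase as $A$ grows. The function $u$ is the usual upper bound from the
theory of matroid amalgams \cite[Section 12.4]{oxley}.

To handle amalgams and adhesivity together, fix a number $t$ with
\[
   0\le t\le\mu,\qquad\text{where }\ \mu=\min\{f_x(x|M),\,f_y(y|M)\},
\]
and call an amalgam $g$ a \emph{$t$-amalgam} if $g(x,y|M)\le t$. By
monotonicity every amalgam is a $\mu$-amalgam, while the pair is adhesive
exactly when it has a $0$-amalgam. The only values of $g$ not prescribed by
$f_x$ and $f_y$ are
\[
   h(A)=g(Axy),\qquad A\subseteq M.
\]

\begin{lemma}\label{lemma:conditions}
A real function $h$ on the subsets of $M$ defines a $t$-amalgam if and only
if, for all $A\subseteq M$ and all choices of $i$, or of distinct $i,j$, in
$M{-}A$,
\begin{enumerate}
\item[\rm1.] $h(A)\le u(A)$;
\item[\rm2.] $h(M)\ge u(M)-t$ and $h(i|A)\le d_i(A)$;
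\item[\rm3.] $h(i|M{-}i)\ge0$;
\item[\rm4.] $h(i,j|A)\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Basic inequalities for $g$ in which $h$ does not occur are inherited from
$f_x$ or $f_y$. The others ask that the following be non-negative:
\begin{align*}
  g(x,y|A)&=u(A)-h(A),\\
  g(i,y|Ax)&=p(i|A)-h(i|A), & g(i,x|Ay)&=q(i|A)-h(i|A),\\
  g(y|Mx)&=h(M)-p(M),       & g(x|My)&=h(M)-q(M),\\
  g(i|Mxy{-}i)&=h(i|M{-}i), & g(i,j|Axy)&=h(i,j|A).
\end{align*}
The requirement $g(x,y|M)\le t$ reads $h(M)\ge u(M)-t$. It takes care of the
third line, because $u(M)-t\ge u(M)-\mu=\max\{p(M),q(M)\}$.
\end{proof}

Condition 2 is a system of difference constraints, and it is classical that
such systems are solved by shortest paths \cite[Section 8.2]{schrijver}. A
\emph{path from $A$} adds the elements of $M{-}A$ to $A$ one at a time. The
step from $B$ to $Bi$ has length $d_i(B)$. Let $D(A)$ be the least total
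length of a path from $A$, so that $D(M)=0$, and set
\[
    \ell(A)=u(M)-t-D(A).
\]
Define $\Delta(A)$ in the same way as $D(A)$, but with the step lengths
\[
    \delta_i(B)=\min\{f_x(i,x|B),\,f_y(i,y|B)\}\ge0 .
\]

\begin{lemma}\label{lemma:lower}
The function $\ell$ has the following properties.
\begin{enumerate}
\item[\rm(a)] If $h$ satisfies Condition 2, then $h\ge\ell$.
\item[\rm(b)] $u(A)-\ell(A)=t+\Delta(A)$; in particular, $\ell\le u$.
\item[\rm(c)] $0\le\ell(i|M{-}i)\le\ell(i|A)\le d_i(A)$ whenever
$i\in M{-}A$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Summing $h(i|B)\le d_i(B)$ along a shortest path from $A$ gives
$h(A)\ge h(M)-D(A)\ge\ell(A)$.

(b) By the definition of $u$ we have $q(i|B)=u(i|B)+f_x(i,x|B)$ and
$p(i|B)=u(i|B)+f_y(i,y|B)$. Hence $d_i(B)=u(i|B)+\delta_i(B)$. The terms
$u(i|B)$ telescope along any path, so $D(A)=u(M)-u(A)+\Delta(A)$.

(c) We have $\ell(i|A)=D(A)-D(Ai)$, and in particular
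$\ell(i|M{-}i)=d_i(M{-}i)\ge0$. A path from $A$ may begin by adding $i$, so
$D(A)\le d_i(A)+D(Ai)$. For the middle inequality take a shortest path from
$A$, omit the step which adds $i$, and start from $Ai$ instead. The omitted
step had length at least $d_i(M{-}i)$. Every other step now starts from the
same or a larger set, so it has not become longer. Thus
$D(Ai)\le D(A)-d_i(M{-}i)$.
\end{proof}

\section{Adhesivity and tightening}\label{sec:tight}

Let $r_y(A)$ be $1$ if $y\in A$, and $0$ otherwise. On a ground set $N$
containing $y$, subtracting $\lambda r_y$ from a function $g$ lowers
$g(y|N{-}y)$ by $\lambda$ and affects no other basic inequality. Therefore
$f_y\down y=f_y-f_y(y|M)\,r_y$ is a polymatroid on $My$, the
\emph{tightening} of $f_y$ at $y$ \cite{csirmaz,convolution}. The argument
below is a condensed form of the original one.

\begin{theorem}[{\cite[Theorem 7]{csirmaz}}]\label{thm:tight}
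Let the polymatroids $f_X$ on $MX$ and $f_y$ on $My$ agree on $M$. They are
adhesive exactly when the pair $f_X$, $f_y\down y$ has an amalgam.
\end{theorem}
\begin{proof}
Put $\lambda=f_y(y|M)$. A function $g$ is a submodular extension of $f_X$ and
$f_y$ to $MXy$ if and only if $g^*=g-\lambda r_y$ is a submodular extension
of $f_X$ and $f_y\down y$. For such functions
\[
   g^*(y|MX)=g(y|MX)-\lambda=-g(X,y|M)\le0 .
\]
So $g^*(y|MX)\ge0$ is equivalent to $g(X,y|M)=0$, and it implies
$g(y|MX)\ge0$. The other basic inequalities are the same for $g$ and $g^*$.
\end{proof}

\section{Extensions of a three-element polymatroid}\label{sec:main}

From now on $M=abc$, and the notation is that of Section
\ref{subsec:bounds}. Proposition \ref{prop:three} shows that the existence of
a $t$-amalgam depends on three comparisons between the upper bound $u$ and
the lower bound $\ell$. Writing these comparisons out gives Theorem
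\ref{thm:main}. The idea of the construction is to keep $h$ at its lower
bound everywhere except on the singletons, where it is made as large as the
conditions allow.

\begin{proposition}\label{prop:three}
For $M=abc$ and $0\le t\le\mu$, a $t$-amalgam of $f_x$ and $f_y$ exists if
and only if
\begin{equation}\label{eq:three}
   u(i)+u(j)\ge\ell(\emptyset)+\ell(ij)
   \qquad\text{for all distinct } i,j\in M.
\end{equation}
\end{proposition}
\begin{proof}
If $h$ defines a $t$-amalgam, then $\ell\le h\le u$ and
$h(i)+h(j)\ge h(\emptyset)+h(ij)$, which gives (\ref{eq:three}).

Conversely, assume (\ref{eq:three}). Let $h(A)=\ell(A)$ when $|A|\ne1$, and
for $M=ijk$ let
\begin{equation}\label{eq:formula}
  h(i)=\min\bigl\{\,u(i),\ \ \ell(\emptyset)+d_i(\emptyset),\ \
        \ell(ij)+\ell(ik)-\ell(M)\,\bigr\}.
\end{equation}
Subtracting $\ell(i)$ from the three terms leaves $u(i)-\ell(i)$,
$d_i(\emptyset)-\ell(i|\emptyset)$, and $\ell(j|i)-\ell(j|ik)$. These are
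non-negative by Lemma \ref{lemma:lower}. Thus $\ell\le h\le u$, and Condition
1 of Lemma \ref{lemma:conditions} holds.

In Condition 2 we have $h(M)=u(M)-t$, and the case $A=\emptyset$ is ensured
by the second term of (\ref{eq:formula}). If $A\ne\emptyset$, then
$h(Ai)=\ell(Ai)$, so $h(i|A)\le\ell(i|A)\le d_i(A)$. Condition 3 holds as
$h(i|M{-}i)=\ell(i|M{-}i)\ge0$. Condition 4 with $|A|=1$ is ensured by the
third term of (\ref{eq:formula}).

Only Condition 4 with $A=\emptyset$ is left. By symmetry it suffices to show
\[
    h(a)+h(b)\ge\ell(\emptyset)+\ell(ab).
\]
If $h(a)=u(a)$ and $h(b)=u(b)$, this is (\ref{eq:three}). Otherwise we may
assume that $h(a)$ equals the second or the third term of
(\ref{eq:formula}). By Lemma \ref{lemma:lower}(c), these terms satisfy
\begin{align*}
  \ell(\emptyset)+d_a(\emptyset)&\ge\ell(\emptyset)+d_a(b)
        \ge\ell(\emptyset)+\ell(a|b),\\
  \ell(ab)-\ell(b|ac)&\ge\ell(ab)-\ell(b|\emptyset)
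        =\ell(\emptyset)+\ell(a|b).
\end{align*}
In both cases $h(a)\ge\ell(\emptyset)+\ell(a|b)$, and adding
$h(b)\ge\ell(b)$ finishes the proof.
\end{proof}

\begin{theorem}[{\cite[Theorem 10, Corollary 11]{csirmaz}}]\label{thm:main}
Let $f_x$ on $abcx$ and $f_y$ on $abcy$ be polymatroids with the common
restriction $f$ on $abc$. They have an amalgam if and only if
\begin{align}\label{eq:main}
  & f_x(a,x|c)+f_x(a,b|x)+f_y(a,b|y)+f_y(c,y)\\
  &\quad+\twoline{f_x(b,x|ac)}{f_y(b,y|ac)}
        +\twoline{f_x(c,x|ab)}{f_y(c,y|ab)}
        +2\twoline{f_x(x|abc)}{f_y(y|abc)}\ \ge\ f(a,b)\nonumber
\end{align}
for each of the eight ways to select one entry from every pair of braces, and
for all permutations of $a,b,c$ and of $x,y$. They are adhesive if and only
if the same inequalities hold with the last term on the left deleted.
\end{theorem}
\begin{proof}
Apply Proposition \ref{prop:three}, with $t=\mu$ for the first claim and with
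$t=0$ for the second. By Lemma \ref{lemma:lower}(b), inequality
(\ref{eq:three}) for the pair $a,b$ is
\[
    u(a,b)+\Delta(\emptyset)+\Delta(ab)+2t\ge0 .
\]
Here $u(a,b)=f_x(a,b|x)+f_y(a,b|y)-f(a,b)$ and $\Delta(ab)=\delta_c(ab)$. So
the inequality says that for every ordering $i,j,k$ of $M$,
\begin{equation}\label{eq:paths}
  f_x(a,b|x)+f_y(a,b|y)+\delta_i(\emptyset)+\delta_j(i)+\delta_k(ij)
      +\delta_c(ab)+2t\ \ge\ f(a,b).
\end{equation}
Each $\delta$ is the minimum of an $f_x$-term and an $f_y$-term, so
(\ref{eq:paths}) has to hold whichever of the two is substituted for it. All
summands on the left are non-negative, and we always have
\[
  f_x(a,b|x)+f_x(c,x)+f_x(a,x|c)\ \ge\ f_x(a,b|x)+f_x(a,x)\ \ge\ f(a,b),
\]
the two differences being $f_x(c,x|a)$ and $f_x(a,x|b)$. The same is true
after swapping $a$ with $b$, or $x$ with $y$. Consequently (\ref{eq:paths})
is automatic when $i\in\{a,b\}$, and also when $i=c$ and the terms for
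$\delta_c(\emptyset)$ and $\delta_j(c)$ are taken from the same polymatroid.

Up to these swaps a single case remains: $(i,j,k)=(c,a,b)$, with $f_y(c,y)$
in place of $\delta_c(\emptyset)$ and $f_x(a,x|c)$ in place of $\delta_a(c)$.
The minima of the three pairs in braces in (\ref{eq:main}) are
$\delta_b(ac)$, $\delta_c(ab)$ and $\mu$. Hence this case is exactly
(\ref{eq:main}) when $t=\mu$, and (\ref{eq:main}) without its last term on
the left when $t=0$. The pairs $a,c$ and $b,c$ give the other permutations.
\end{proof}

\begin{corollary}
If integer valued polymatroids on $abcx$ and $abcy$ have an amalgam, then
they have an integer valued one. If they are adhesive, then they have an
integer valued amalgam $g$ with $g(x,y|abc)=0$.
\end{corollary}
\begin{proof}
For $t=\mu$ and for $t=0$, the function $h$ in the proof of Proposition
\ref{prop:three} is obtained from the given ranks by additions, subtractions
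and minima.
\end{proof}

\subsection{An example}

The table shows the construction for the pair in
\cite[Example 13]{csirmaz}, which is specified by the first three rows. Here
$t=\mu=1$.
\[
\begin{array}{c|c|ccc|c}
      &\emptyset& a& b& c& |A|\ge2\\ \hline
  f   & 0 & 4 & 4 & 4 & 6\\
  p   & 3 & 5 & 5 & 5 & 7\\
  q   & 3 & 5 & 5 & 7 & 7\\ \hline
  u   & 6 & 6 & 6 & 8 & 8\\
  \ell& 5 & 5 & 5 & 7 & 7\\
  h   & 5 & 6 & 6 & 7 & 7
\end{array}
\]
The inequalities (\ref{eq:three}) read $12\ge12$ for the pair $a,b$, and
$14\ge12$ for the other two pairs. The last row is therefore an amalgam, and
it coincides with the one listed in \cite[Table 2]{csirmaz}. Passing to $t=0$
raises $\ell$ by one. The first inequality then fails, as $12<14$, so the two
polymatroids are not adhesive.

\end{document}
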